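# Solving the Linear Injective Flow without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Injective flows are trained on the sum of a likelihood term and a reconstruction term, and the two can favor different manifolds. For linear models, Sorrenson et al. (2024) determined the outcome: the optimal encoder whitens the data along $d$ eigenvectors of the covariance, chosen to minimize an explicit function of the eigenvalues. Their proof differentiates a pseudoinverse and analyzes the resulting matrix equation. We prove the full theorem by writing the loss as one weighted sum and applying $t-1\ge\log t$ to each term. This gives the minimum value, its attainment and all minimizers, with repeated eigenvalues allowed. It also closes a gap in the original argument.

## 1 Introduction

A generative model with a bottleneck must decide which directions of the data to keep. In jointly trained injective flows (Brehmer & Cranmer, 2020; Caterini et al., 2021), two objectives compete over this decision. Reconstruction favors directions of high variance, while likelihood on the learned manifold favors directions of low variance.

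Sorrenson et al. (2024, Theorem C.4) resolve this competition for linear models. With reconstruction weight $1/(2\sigma^2)$, keeping an eigenvector of variance $\lambda$ has a cost proportional to $\log\lambda-\lambda/\sigma^2$, and the optimal model keeps the $d$ cheapest. A large weight therefore recovers principal component analysis (PCA). We regard this as the main theorem of their paper. Its only other numbered theorem is a second-moment calculation for Gaussian matrices, which we do not revisit.

The original proof passes through three lemmas. They compute the derivative of a projection operator, compute the gradient of the loss, and derive a commutation relation at critical points. The loss is then evaluated with matrix logarithms. We replace all four steps by a direct lower bound, using only the spectral theorem and the singular value decomposition.

This note contributes the following:

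- We bound the loss of every linear encoder by a term-by-term application of $t-1\ge\log t$ (Section 4.1).
- We read off the theorem from the equality case $t=1$ (Section 4.2).
- As supplements, we find the exact weight at which PCA becomes optimal (Appendix A), and show that the commutation relation in the original proof fails at some critical points (Appendix B). Neither is needed for the theorem.

## 2 Related work

We know of no proof of this theorem besides the original one. Related objectives have been treated in two ways, through stationary points and through inequalities.

**Stationary point analysis.** Linear autoencoders (Baldi & Hornik, 1989) and probabilistic PCA (Tipping & Bishop, 1999) are traditionally solved by listing and comparing stationary points. Sorrenson et al. (2024) take the same route. The closest earlier model is extreme components analysis (Welling et al., 2003), whose maximum likelihood solution combines principal and minor components. Up to a constant, the loss below is the negative log-likelihood of that Gaussian model with the residual variance held at $\sigma^2$ instead of fitted.

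**Spectral inequalities.** Derivative-free solutions of Gaussian likelihood problems are also classical. For example, Theobald (1975) uses a trace inequality for a product of symmetric matrices. Our tools are more elementary, and both are borrowed. The first is to expand a function of two matrices over pairs of eigenvectors, weighted by squared inner products. This is the usual proof of Klein's inequality (Klein, 1931), and it is standard for Bregman matrix divergences, including the log-determinant divergence (Dhillon & Tropp, 2007; Kulis et al., 2009). The second is the argument with weights in $[0,1]$ behind the extremal principle of Fan (1949). Recently, Galperin & Köthe (2026) combined weights of the same kind with Jensen's inequality to show that linear entropy-ordered flows, which have a different loss, recover PCA.

What we add is the observation that a single set of weights handles all three terms of the injective flow loss. The scale and the subspace of the encoder are then determined together, by one scalar equality case. We invoke no matrix inequality, and we prove both borrowed steps where they are used.

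## 3 Background

**Notation.** Let $1\le d\le D$. The data $x\in\mathbb R^D$ has mean zero and positive definite covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. An *eigenbasis* is an orthogonal matrix $V$ whose columns satisfy $\Sigma v_i=\lambda_iv_i$.

**Linear injective flows.** The encoder is a matrix $A\in\mathbb R^{d\times D}$ of rank $d$, and the decoder is $A^\dagger=A^\top(AA^\top)^{-1}$. For a standard normal latent distribution and reconstruction weight $1/(2\sigma^2)$, the loss of Sorrenson et al. is

$$
\mathcal L(A)=\frac12\operatorname{tr}(A\Sigma A^\top)-\frac12\log\det(AA^\top)+\frac1{2\sigma^2}\operatorname{tr}\big(\Sigma(\mathbb I-A^\dagger A)\big). \tag{1}
$$

We allow $0<\sigma^2\le\infty$, where $\sigma^2=\infty$ means that the last term is absent.

**Singular value decomposition.** Write $A=\sum_{j=1}^d s_jr_jq_j^\top$, with $s_j>0$, orthonormal $r_j\in\mathbb R^d$ and orthonormal $q_j\in\mathbb R^D$. Then

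$$
A^\top A=\sum_j s_j^2\,q_jq_j^\top,\qquad \det(AA^\top)=\prod_j s_j^2,\qquad A^\dagger A=\sum_j q_jq_j^\top. \tag{2}
$$

Positive definiteness of $\Sigma$ is implicit in the original statement, which involves $\Sigma^{-1/2}$ and $\log\lambda_i$. It cannot be dropped: if $\Sigma q_1=0$, then $s_1\to\infty$ sends the loss to $-\infty$.

**Selections.** A *selection* is a vector $\alpha\in\{0,1\}^D$ with exactly $d$ ones. For any $a\in\mathbb R^D$, define

$$
\mathcal L_a=\frac12\sum_{i=1}^D a_i\,\phi(\lambda_i),\qquad\text{where}\quad \phi(\lambda)=\log\lambda-\frac{\lambda}{\sigma^2}.
$$

Let $\mathcal L_*$ be the minimum of $\mathcal L_\alpha$ over selections, and call a selection *optimal* if it attains this value. Thus an optimal selection marks $d$ smallest among the costs $\phi(\lambda_i)$, with ties broken arbitrarily. Finally, set $c=d/2+\operatorname{tr}(\Sigma)/(2\sigma^2)$.

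## 4 Minimizers of the linear model

Our goal is the formula

$$
\min_A\mathcal L(A)=c+\mathcal L_*,
$$

along with a description of the minimizers. Section 4.1 proves the lower bound and Section 4.2 determines when it is attained.

### 4.1 Bounding the loss

Take any eigenbasis $V$ and any singular value decomposition of $A$, and put

$$
w_{ij}=(v_i^\top q_j)^2,\qquad a_i=\sum_{j=1}^d w_{ij}.
$$

The number $a_i$ is the squared length of the projection of $v_i$ onto the row space of $A$, so it measures how much of $v_i$ the encoder keeps. Orthonormality gives

$$
\sum_i w_{ij}=1,\qquad \sum_i w_{ij}\lambda_i=q_j^\top\Sigma q_j,\qquad 0\le a_i\le1,\qquad \sum_i a_i=d. \tag{3}
$$

**Lemma 4.1.** *We have $\mathcal L(A)\ge c+\mathcal L_a\ge c+\mathcal L_*$. The first inequality is an equality if and only if*

$$
\Sigma q_j=s_j^{-2}q_j\qquad\text{for all } j. \tag{4}
$$

*Proof.* Substitute (2) into (1), expand with (3), and apply $t-1\ge\log t$ at $t=s_j^2\lambda_i$:

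$$
\begin{aligned}
\mathcal L(A)-c
&=\frac12\sum_j\Big(s_j^2\,q_j^\top\Sigma q_j-1-\log s_j^2-\frac{q_j^\top\Sigma q_j}{\sigma^2}\Big)\\
&=\frac12\sum_{i,j}w_{ij}\Big(s_j^2\lambda_i-1-\log s_j^2-\frac{\lambda_i}{\sigma^2}\Big)\\
&\ge\frac12\sum_{i,j}w_{ij}\Big(\log\lambda_i-\frac{\lambda_i}{\sigma^2}\Big)=\mathcal L_a .
\end{aligned}
$$

Equality holds exactly when every pair $i,j$ has $w_{ij}=0$ or $s_j^2\lambda_i=1$. This says that $(\lambda_i-s_j^{-2})\,v_i^\top q_j=0$ for all $i,j$, which is (4) written in the basis $V$.

For the second inequality, let $\alpha$ be an optimal selection and let $\tau$ be the largest cost it selects. Since $\sum_i a_i=\sum_i\alpha_i$,

$$
\mathcal L_a-\mathcal L_*=\frac12\sum_i(a_i-\alpha_i)\big(\phi(\lambda_i)-\tau\big).
$$

Both factors in a summand are $\le0$ if $\alpha_i=1$, and both are $\ge0$ if $\alpha_i=0$. Hence the sum is nonnegative. $\square$

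### 4.2 Attaining the bound

Condition (4) says that each $q_j$ is an eigenvector of $\Sigma$ and that the encoder rescales the data along it to unit variance. It remains to restate this in the variable $U=A\Sigma^{1/2}$ of the original theorem.

**Theorem 4.2** (Sorrenson et al., 2024, Theorem C.4). *The loss (1) attains its minimum over matrices of rank $d$, and*

$$
\min_A\mathcal L(A)=c+\min_{\substack{\alpha\in\{0,1\}^D\\ \sum_i\alpha_i=d}}\ \sum_{i=1}^D\frac12\,\alpha_i\Big(\log\lambda_i-\frac{\lambda_i}{\sigma^2}\Big).
$$

*An encoder $A=U\Sigma^{-1/2}$ is a minimizer if and only if*

$$
U^\top U=V\operatorname{diag}(\alpha)V^\top \tag{5}
$$

*for some eigenbasis $V$ and some optimal selection $\alpha$. Every minimizer also satisfies $UU^\top=\mathbb I_d$ and $A^\dagger A=U^\top U$.*

*Proof.* Suppose that (5) holds with $\alpha$ optimal. Equivalently, $A^\top A=\sum_i\alpha_i\lambda_i^{-1}v_iv_i^\top$. Such encoders exist: take the rows $\lambda_i^{-1/2}v_i^\top$ with $\alpha_i=1$. For any such encoder we may choose the $q_j$ to be the selected $v_i$, with singular values $\lambda_i^{-1/2}$. Then (4) holds and $a=\alpha$. By Lemma 4.1, $\mathcal L(A)=c+\mathcal L_*$ and this value is the minimum.

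Conversely, let $A$ be a minimizer. Both inequalities in Lemma 4.1 are then equalities, so (4) holds. Extend the orthonormal eigenvectors $q_j$ to an eigenbasis $V$, and let $\alpha$ mark their positions in it. In this basis $a=\alpha$, so the lemma gives $\mathcal L_\alpha=\mathcal L(A)-c=\mathcal L_*$, and $\alpha$ is optimal. Moreover, (4) gives $\Sigma^{1/2}q_j=q_j/s_j$, and thus $U=\sum_j r_jq_j^\top$. It follows that $UU^\top=\mathbb I_d$ and

$$
U^\top U=\sum_j q_jq_j^\top=A^\dagger A=V\operatorname{diag}(\alpha)V^\top. \qquad\square
$$

If $\Sigma$ has repeated eigenvalues, the eigenbasis in (5) must be allowed to depend on $A$. For instance, when $\Sigma=\mathbb I$, every matrix with orthonormal rows is a minimizer.

**Phase transition.** Call a subspace *principal* if it is spanned by $v_1,\dots,v_d$ for some eigenbasis, and *minor* if it is spanned by the last $d$ columns of one. The cost $\phi$ increases strictly up to $\lambda=\sigma^2$ and decreases strictly afterwards. Theorem 4.2 therefore yields the two regimes described by Sorrenson et al.:

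1. If $\sigma^2\ge\lambda_1$, the optimal row spaces are exactly the minor subspaces. This includes training on likelihood alone.
2. If $\sigma^2\le\lambda_D$, the optimal row spaces are exactly the principal subspaces, as in PCA.

Their remedy for degenerate data follows as well. Independent isotropic noise of variance $\sigma^2<\infty$ turns any covariance $\Sigma_0$, possibly singular, into $\Sigma_0+\sigma^2\mathbb I$. This matrix has the same principal subspaces and lies in the second regime.

## 5 Conclusion

The optimal linear injective flow can be found without matrix calculus. The proof i) expands the loss over pairs of singular vectors and eigenvectors, ii) applies $t-1\ge\log t$ to each pair, and iii) keeps the $d$ smallest costs. Because the bound holds for every encoder, the existence of a minimizer comes with the proof.

The argument concerns global minima of the linear model only. It leaves open how training approaches them, and whether a comparable bound exists for curved manifolds.

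## A Details on the phase transition

The condition $\sigma^2\le\lambda_D$ is sufficient for PCA but not necessary. The exact threshold is the logarithmic mean of $\lambda_d$ and $\lambda_D$.

**Corollary A.1.** *Suppose $\lambda_d>\lambda_D$, and let*

$$
\sigma_*^2=\frac{\lambda_d-\lambda_D}{\log\lambda_d-\log\lambda_D}.
$$

*If $\sigma^2<\sigma_*^2$, every minimizer has a principal row space. If $\sigma^2>\sigma_*^2$, none does.*

*Proof.* The line through the graph of $\phi$ at $\lambda_D$ and $\lambda_d$ has slope $1/\sigma_*^2-1/\sigma^2$.

If $\sigma^2<\sigma_*^2$, this slope is negative. Being concave, $\phi$ lies on or above the line on $[\lambda_D,\lambda_d]$, and on or below it beyond $\lambda_d$. Hence $\phi(\lambda_i)>\phi(\lambda_d)$ when $\lambda_i<\lambda_d$, and $\phi(\lambda_i)<\phi(\lambda_d)$ when $\lambda_i>\lambda_d$. Every optimal selection therefore marks $d$ largest eigenvalues.

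If $\sigma^2>\sigma_*^2$, then $\phi(\lambda_D)<\phi(\lambda_d)$. A selection of $d$ largest eigenvalues is strictly improved by exchanging one equal to $\lambda_d$ for $\lambda_D$, so it is not optimal.

In both cases the claim follows from Theorem 4.2. $\square$

## B Details on critical points

Lemma C.3 of Sorrenson et al. (2024) asserts that $U^\top U$ commutes with $\Sigma$ at every critical point of $\mathcal L$. By Theorem 4.2 this holds at global minimizers. The following example shows that it can fail at other critical points.

Let $D=2$, $d=1$, $\sigma^2=1$ and $\Sigma=\operatorname{diag}(1/2,\,3/2)$. Write $A=sq^\top$ with $s>0$ and $\lVert q\rVert=1$, and put $m=q^\top\Sigma q$. Then

$$
2\mathcal L(A)=2+(s^2-1)(m-1)+\big(s^2-1-\log s^2\big).
$$

At $s=1$ and $q=(1,1)^\top/\sqrt2$ we have $m=1$. Both nonconstant terms vanish to second order there, so the point is critical. However, $U=(1/2,\ \sqrt3/2)$, so $U^\top U$ has off-diagonal entry $\sqrt3/4$ and does not commute with $\Sigma$.

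The original argument shows that $\Sigma$ commutes with $A^\top A-A^\dagger A/\sigma^2$, and infers that it commutes with $A^\top A$. In the example the former matrix is zero, and the inference fails. The theorem is unaffected: this critical point has loss $1$, whereas the minimum is $\tfrac54-\tfrac12\log2\approx0.903$.
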